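# A short proof of the strong NP-hardness of interval min-max regret min s-t cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten proved that the min-max regret version of min s-t cut is strongly *NP*-hard on undirected graphs with interval weights. This paper gives a simpler proof of their theorem. We subdivide the m edges of a max cut instance and attach two terminals, so that the optimal maximum regret equals 4m minus the size of a maximum cut. The only result assumed in the proof is the *NP*-completeness of unweighted max cut. Together with the known inapproximability of max cut, the same identity excludes every polynomial-time approximation ratio below 120/119, unless *P* = *NP*.

**Keywords:** min-max regret, interval scenarios, complexity, min s-t cut, max cut.

## 1 Introduction

The weights in a network problem are often known only to lie between given bounds. In the *interval scenario case*, every choice of weights within these bounds is a possible *scenario*. The *regret* of a solution in a scenario is the amount by which its value exceeds the optimum of that scenario. The min-max regret criterion, treated in the book of Kouvelis and Yu [11], asks for a solution whose largest regret is as small as possible.

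This criterion makes many polynomial problems hard, including shortest path [4] and minimum spanning tree [3, 4]; see [2] for a survey. Cut problems were classified by Aissi, Bazgan and Vanderpooten [1]. With interval weights, the min-max regret version of min cut stays polynomial [1, Th.8], while that of min s-t cut is strongly *NP*-hard [1, Th.7]. The first result has a short proof. The second is obtained from min s-t bisection. Its reduction uses three additional copies of the vertex set and eight classes of edges, with weights on several scales that force a good cut to be balanced. We know of no other proof of this result. The problem is also *NP*-hard on series-parallel graphs (see [8]), but that result gives hardness only in the ordinary sense.

Concerning approximation, Kasperski and Zieliński [9] achieve ratio 2 whenever the underlying problem is polynomial. They recently gave lower bounds for linear programming, assignment and spanning tree [10], the first two under the Unique Games Conjecture. Min s-t cut is not treated there. Their reduction for linear programming starts from max cut, as ours does, but it encodes the maximum cut in the evaluation of the maximum regret. For s-t cuts this evaluation is polynomial, so a different mechanism is needed.

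We give here a simpler proof of [1, Th.7], in which there is no balance condition to enforce. Each bipartition of a given graph is represented by an s-t cut, and all these cuts have the same worst-case value. In the worst scenario for such a cut, the optimum equals the number of edges crossing the bipartition. Minimizing the maximum regret therefore amounts to maximizing this number. As a by-product, the problem has no polynomial-time approximation scheme unless *P* = *NP*.

Two ingredients of the construction are borrowed. Edges with lower bound 0 and a very large upper bound, which constrain the solution but cost nothing in its worst scenario, already appear in [1]. Attaching terminals to an incidence graph is a classical device in network flows, used for instance by Rhys [12].

Section 2 fixes the notation. Section 3 contains the reduction and its consequence for approximation, and Section 4 compares the two proofs.

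## 2 Preliminaries

Let s and t be two vertices of an undirected graph. Every vertex set containing s but not t defines an *s-t cut*, made of the edges with exactly one endpoint in that set. We call the set the *s-side* of the cut.

Each edge f carries an interval $[\underline{w}_f,\overline{w}_f]$ of nonnegative numbers, and a scenario w selects one weight $w_f$ from each interval. We write $val(C,w)=\sum_{f\in C}w_f$ for the value of a cut C, and $val^*_w$ for the least value of an s-t cut under w. The *maximum regret* of an s-t cut C is

$$R_{max}(C)=\max_w\,\{val(C,w)-val^*_w\}.$$

Let $w^-(C)$ be the scenario that puts the edges of C at their upper bounds and all other edges at their lower bounds. It is a standard fact (see e.g. [13]) that

$$R_{max}(C)=val(C,w^-(C))-val^*_{w^-(C)}. \tag{1}$$

Indeed, for every s-t cut D, the difference $val(C,w)-val(D,w)=\sum_{f\in C\setminus D}w_f-\sum_{f\in D\setminus C}w_f$ is largest at $w=w^-(C)$. Maximizing over D gives (1).

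The problem under study is the following.

INTERVAL MIN-MAX REGRET MIN s-t CUT
**Input:** A connected undirected graph, two distinct vertices s and t, and an interval of nonnegative weights for each edge.
**Output:** An s-t cut C minimizing $R_{max}(C)$.

For a graph $G=(V,E)$ and a set $A\subseteq V$, let $c(A)$ be the number of edges between A and $V\setminus A$. Our reduction starts from the next problem, whose *NP*-completeness is due to Garey, Johnson and Stockmeyer [6].

MAX CUT
**Input:** An unweighted graph $G=(V,E)$ and a positive integer k.
**Question:** Is there a set $A\subseteq V$ with $c(A)\ge k$?

## 3 Interval scenario case

We prove the hardness theorem first (Section 3.1), and then apply the same construction to approximation (Section 3.2).

### 3.1 Complexity

**Theorem 1 ([1, Th.7])** INTERVAL MIN-MAX REGRET MIN s-t CUT *is strongly NP-hard.*

**Proof:** Let $G=(V,E)$ and k form an instance of MAX CUT with $m=|E|\ge1$, and let $d_v$ be the degree of v in G. We build a graph $\widetilde G$ with vertex set $V\cup E\cup\{s,t\}$, so each edge of G becomes a vertex of $\widetilde G$. The edges of $\widetilde G$ and their intervals are:

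- $(v,e)$ with interval $[1,1]$, for each $e\in E$ and each endpoint v of e (the *unit edges*);
- $(s,v)$ with interval $[0,d_v]$, for each $v\in V$;
- $(v,t)$ with interval $[0,2d_v]$, for each $v\in V$;
- $(s,e)$ with interval $[0,9m]$, for each $e\in E$.

The graph $\widetilde G$ is simple and connected, it is built in polynomial time, and all bounds are integers not exceeding 9m.

For $A\subseteq V$, let $C_A$ be the cut with s-side $\{s\}\cup E\cup A$. We begin by showing that

$$R_{max}(C_A)=4m-c(A). \tag{2}$$

Put $B=V\setminus A$ and $w=w^-(C_A)$. The cut $C_A$ consists of the edge $(v,t)$ for each $v\in A$, and of the edge $(s,u)$ and the $d_u$ unit edges at u for each $u\in B$. Under w, every vertex of V thus contributes twice its degree, so $val(C_A,w)=4m$.

By (1), it remains to check that $val^*_w=c(A)$. The only edges that can have positive weight under w are the unit edges, the edges $(s,u)$ with $u\in B$, of weight $d_u$, and the edges $(v,t)$ with $v\in A$, of weight $2d_v$.

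1. Take the cut whose s-side consists of s, of B, and of those $e\in E$ with both endpoints in B. Its only edges of positive weight are unit edges, one for each $e\in E$ joining B to A. Hence $val^*_w\le c(A)$.

2. For each $e\in E$ joining some $u\in B$ to some $v\in A$, take the path $s,u,e,v,t$. A unit edge lies on at most one of these paths, an edge $(s,u)$ on at most $d_u$, and an edge $(v,t)$ on at most $d_v$. So no edge lies on more paths than its weight. Every s-t cut meets all $c(A)$ paths, hence $val^*_w\ge c(A)$.

This proves (2). We conclude by showing that G has a set A with $c(A)\ge k$ if and only if $\widetilde G$ has an s-t cut C with $R_{max}(C)\le 4m-k$.

$\Rightarrow$ Take $C=C_A$ and apply (2).

$\Leftarrow$ The edges at t form an s-t cut of value at most 4m in every scenario. A cut containing an edge $(s,e)$ with $e\in E$ therefore has maximum regret at least $9m-4m=5m$. So C contains no such edge, which means that $C=C_A$ for some $A\subseteq V$. By (2), $c(A)\ge k$. $\square$

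### 3.2 Approximation

Write $c^*=\max_{A\subseteq V}c(A)$. We use the following theorem of Håstad [7] (see [5] for the passage to unweighted graphs). For any constant $\alpha>16/17$, no polynomial-time algorithm finds in every graph a set A with $c(A)\ge\alpha c^*$, unless *P* = *NP*.

**Theorem 2** *Unless P = NP,* INTERVAL MIN-MAX REGRET MIN s-t CUT *has no polynomial-time ρ-approximation algorithm for any constant ρ with $1\le\rho<120/119$.*

**Proof:** By the previous proof, each s-t cut of $\widetilde G$ either is of the form $C_A$ or has maximum regret at least 5m. By (2), the optimal maximum regret is thus $R^*=4m-c^*$. A uniformly random set A cuts m/2 edges on average, so $c^*\ge m/2$ and $R^*\le 7c^*$.

On $\widetilde G$, a ρ-approximation algorithm returns a cut of maximum regret at most $\rho R^*<5m$. This cut is some $C_A$, and (2) gives

$$c^*-c(A)=R_{max}(C_A)-R^*\le(\rho-1)R^*\le 7(\rho-1)c^*.$$

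Hence $c(A)\ge(8-7\rho)c^*$. Since $8-7\rho>16/17$, Håstad's theorem yields *P* = *NP*. $\square$

## 4 Conclusions

The strong *NP*-hardness of INTERVAL MIN-MAX REGRET MIN s-t CUT follows from identity (2), which is verified by exhibiting one cut and one family of paths of length four. Table 1 compares this reduction with the original one.

| | Reduction of [1] | This paper |
|---|---|---|
| Source problem | min s-t bisection | max cut |
| Added vertices | three per vertex, plus two | one per edge, plus two |
| Classes of edges | eight, some with exceptional indices | four, with no exceptions |
| Largest weight | of order $n^5$ | 9m |
| Balance condition | enforced by a penalty | none |
| Optimum in the worst scenario | two cases, by the size of a side | always $c(A)$ |

Table 1: The two reductions, for a source graph with n vertices and m edges

The approximability of the problem was left open in [1], where strong *NP*-hardness still left room for a polynomial-time approximation scheme. Theorem 2 excludes such a scheme unless *P* = *NP*. We have not tried to optimize the constant 120/119, and a wide gap remains between it and the ratio 2 of [9].
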